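# Maximum Entropy Exploration without Dependence on the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum entropy exploration in an unknown episodic MDP with far more states than the agent can visit, and without function approximation. In this regime tabular guarantees are vacuous and reward maximization is impossible in general. We show that entropy can still be maximized.

For the *visitation entropy* smoothed at resolution $\sigma$, we give a model-free algorithm with sample complexity $\widetilde O(H^6\kappa/(\sigma\varepsilon^4))$. Here $H$ is the horizon and $\kappa$ measures how strongly a default policy merges states. It equals $1$ in mazes and permutation puzzles, and equals the number of actions in any MDP with a known no-op action. We prove that the factor $\kappa/\sigma$ is necessary.

For *Rényi entropies* of order $\alpha\in(0,1)$, no condition is needed. On every MDP and for every budget, count-based Q-learning collects data whose expected entropy is within $O_\alpha(\log H)$ of that of the best agent that knows the transitions. For $\alpha\ge1/2$, the minimax gap is $(1+o(1))\log(H)/(1-\alpha)$. The same method discovers nearly as many state-action pairs as the informed agent, at a slowdown of $\widetilde O(H^2)$.

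## 1 Introduction

A reinforcement learning (RL) agent that receives no reward needs another criterion for choosing where to go. *Maximum entropy exploration* asks it to spread its visits as widely as possible (Hazan et al., 2019). This criterion and the related count-based rewards are mostly used in very large environments (Bellemare et al., 2016; Tang et al., 2017; Seo et al., 2021), where the agent sees a negligible fraction of the states.

The theory covers the opposite regime. Consider a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. Improving on Hazan et al. (2019), Cheung (2019) and Zahavy et al. (2021), Tiapkin et al. (2023) solve maximum visitation entropy exploration (MVEE) with a leading term of $\widetilde O(H^2SA/\varepsilon^2)$ episodes. This separates MVEE by a factor $S$ from reward-free exploration (Jin et al., 2020), but the budget must still exceed the number of states.

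The usual ways of removing $S$ restrict the problem. One can assume linear structure (Lin et al., 2026), pay for all reachable states (Chen et al., 2024), or aim only at incrementally reachable states (Lim & Auer, 2012).

We ask whether entropy maximization needs such restrictions. Reward maximization does, because the reward may lie behind a huge set of states in each of which the right action must be learned. For an explorer, that set is already a source of entropy. We turn this observation into guarantees by charging the cost of learning to the visits themselves.

**Visitation entropy.** With $N$ trajectories one can only display entropy at resolution $\sigma=1/N$. We therefore maximize the $\sigma$-smoothed entropy of Hazan et al. (2019). Our algorithm, HandoverGame, follows the forecaster–sampler scheme of Tiapkin et al. (2023). At a rarely seen state, its sampler hands the episode over to a default policy. This is nearly free unless the default policy merges many states into few. We show that the amount of merging determines the sample complexity, up to logarithms, for fixed $H$ and $\varepsilon$.

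**Rényi entropy.** Zhang et al. (2021) proposed Rényi entropies of order $\alpha<1$ as exploration objectives. We compare the learner with an *oracle* that knows the transitions and has the same budget. We show that the gap is bounded by a function of $H$ and $\alpha$ alone.

The closest comparisons we know of are the following. Bubeck et al. (2013) compete with an oracle in a one-step discovery problem. Al-Marjani et al. (2023) compete with the optimal coverage time of an MDP, but their learning cost multiplies the time needed to cover all pairs once by $\widetilde O(H^2S^2A)$.

Our main contributions are:

- HandoverGame solves smoothed MVEE in $\widetilde O(H^6\kappa/(\sigma\varepsilon^4))$ episodes without knowing $\kappa$, and $\Omega(\kappa/\sigma)$ episodes are necessary. The separation between entropy and reward maximization is therefore unbounded.
- CountQ competes with the oracle on every MDP, for every nondecreasing concave utility of the visit counts. To our knowledge, this is the first such guarantee for arbitrary stochastic MDPs.
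- We determine to leading order the price of not knowing the MDP, for Rényi orders in $[1/2,1)$.

| Algorithm | Objective | Guarantee |
|---|---|---|
| EntGame (Tiapkin et al., 2023) | Shannon | $\widetilde O(H^4S^2A/\varepsilon^2)$ episodes |
| RegEntGame (Tiapkin et al., 2023) | Shannon | $\widetilde O(H^2SA/\varepsilon^2+H^8S^4A/\varepsilon)$ episodes |
| **HandoverGame** | smoothed Shannon | $\widetilde O(H^6\kappa/(\sigma\varepsilon^4))$ episodes |
| **Lower bound** | smoothed Shannon | $\Omega(\kappa/\sigma)$ episodes |
| **CountQ** | Rényi, $0<\alpha<1$ | gap $(1+o(1))\max\{2,\frac1{1-\alpha}\}\log H$ at every budget |
| **Lower bound** | Rényi, $0<\alpha<1$ | gap $(1-o(1))\frac1{1-\alpha}\log H$ |

*Table 1. Guarantees for maximum entropy exploration. The $o(1)$ terms refer to $H\to\infty$. The tabular bounds remain better when $S$ is small.*

## 2 Setting

Let $\mathcal M=(\mathcal S,\mathcal A,H,\{p_h\}_{h\in[H]},s_1)$ be a reward-free episodic MDP with $A$ actions and step-dependent transitions. The set $\mathcal S$ is finite or countable. Our algorithms only need to recognize a state that they have seen before.

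**Visitation distributions.** We call $x=(h,s,a)\in\mathcal X\triangleq[H]\times\mathcal S\times\mathcal A$ a *triplet*. The probability that a policy $\pi$ visits $x$ is $d^\pi(x)$, so $\sum_xd^\pi(x)=H$.

The expected counts of any adaptive strategy over $T$ episodes satisfy the flow equations of the MDP. They therefore equal $Td^\pi$ for some Markovian policy $\pi$ (Puterman, 1994). In particular, all suprema below can be taken over Markovian policies.

**Counts.** Episode $t$ visits the triplets $x^t_h=(h,s^t_h,a^t_h)$ for $h\in[H]$. We write $\tilde d^t\in\{0,1\}^{\mathcal X}$ for their indicator and $n^t=\sum_{u\le t}\tilde d^u$ for the counts.

**Additional notation.** We write $\langle d,r\rangle=\sum_xd(x)r(x)$. The letter $C$ denotes an absolute constant that may change between lines. The notation $\widetilde O$ never hides a dependence on $S$ or $A$.

## 3 Visitation Entropy

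**Smoothed visitation entropy.** For $\sigma\in(0,1]$ define
$$\mathcal H_\sigma(d)\triangleq\sum_xd(x)\log\frac1{d(x)+\sigma}.$$
The visitation entropy of Tiapkin et al. (2023) is $\mathcal H_0$. A policy $\hat\pi$ is *$\varepsilon$-optimal* if $\mathcal H_\sigma(d^{\hat\pi})\ge\sup_\pi\mathcal H_\sigma(d^\pi)-\varepsilon$.

The smoothing has a direct meaning. If $m\sim\mathrm{Bin}(N,q)$, Jensen's inequality gives
$$Nq\log\max(1,Nq)\le\mathbb E[m\log m]=Nq\,\mathbb E\log\big(1+\mathrm{Bin}(N-1,q)\big)\le Nq\log(1+Nq).$$
So, up to $\log2$ per step, $\mathcal H_{1/N}(d^\pi)$ is the expected empirical visitation entropy of $N$ trajectories of $\pi$.

**Merging number.** The learner fixes a Markovian *default policy* $\pi^0$, for instance the uniform one. Let $P^0(x\mid h,s)$ be the probability that $\pi^0$ visits $x$ when started in $s$ at step $h$. Let $\mathcal S_h$ be the set of states reachable at step $h$.

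**Definition 3.1.** The *merging number* is
$$\kappa\triangleq A\sup_{h\in[H],\,x\in\mathcal X}\ \sum_{s\in\mathcal S_h}P^0(x\mid h,s).$$

We always have $1\le\kappa\le SA$. Two cases are common.

- If $\pi^0$ is uniform and its state kernels are doubly stochastic, then $\kappa=1$. This covers grid mazes in which a blocked move leaves the agent in place, and all MDPs whose actions are random permutations of the states.
- If $\pi^0$ plays an action that leaves the state unchanged, then $\kappa=A$, however the other actions behave.

### 3.1 Solving the Game with Handovers

**Sampler-player.** The sampler is a staged Q-learning algorithm that we call MonoQ. Its parameters are an integer $K\ge0$, a switch $\theta\in\{0,1\}$, and positive integers $c_1\le c_2\le\cdots$.

Before episode $t$ it receives a reward $r_t:\mathcal X\to[0,1/H]$. This reward may depend on the past, but it must satisfy $r_{t+1}\le r_t$.

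The sampler keeps a table $Q$, initialized at $Q(h,s,a)=(H+1-h)/H$. Let $V(h,s)=\max_aQ(h,s,a)$ and $V(H+1,\cdot)=0$. We write $Q_t,V_t$ for the values at the start of episode $t$. The sampler starts each episode in control and acts as follows at $(h,s)$.

1. If fewer than $K$ earlier episodes were handed over at $(h,s)$, it *hands over*: the policy $\pi^0$ plays steps $h,\dots,H$.
2. Otherwise it plays the first maximizer $a$ of $Q_t(h,s,\cdot)$ and observes $s'$. For $x=(h,s,a)$ it records the *target* $Y=r_t(x)+V_t(h+1,s')$.

The targets of each triplet are cut into consecutive batches of lengths
$$b_1=c_1,\qquad b_{j+1}=b_j+\lfloor\theta b_j/H\rfloor+c_{j+1}.$$
When batch $j$ of $x$ is complete, with sum $\Sigma_j$, the sampler updates
$$Q(x)\leftarrow\min\{Q(x),\ (\Sigma_j+c_j)/b_j\}.\tag{1}$$
Let $h_t$ be the step of the handover in episode $t$, with $h_t=H+1$ if there is none. Let $\pi^t$ be the policy followed in episode $t$, handover included.

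**Forecaster-player.** Let $f(u)=u\log(1+u/\sigma)$ and $L=1+\log(1+1/\sigma)$. In a game of $T$ episodes with step size $\gamma$, the forecaster keeps
$$\mu_0=0,\qquad\mu_t=(1-\gamma)\mu_{t-1}+\gamma\tilde d^t.$$
With $w_t=(1-\gamma)^{T-t}$, it announces the cost and the reward
$$\ell_t(x)=w_tf'(\mu_{t-1}(x)),\qquad r_t(x)=\frac{1-\ell_t(x)/L}{H}.\tag{2}$$
The increasing weights $w_t$ make the rewards nonincreasing, as checked in Appendix B.

**Sampling rule.** Let $\Gamma=\log(8HL/\varepsilon)$ and $\lambda=\varepsilon/(16HL\Gamma)$. HandoverGame plays fresh games $k=0,1,\dots$. In game $k$, set $\delta_k=\delta/((k+1)(k+2))$ and let $T$ be the least positive integer such that
$$T\ge\frac{260\cdot2^kH^2\iota}{\sigma\lambda^4},\qquad\text{where }\iota=\log\frac{6HT}{\lambda\delta_k}.\tag{3}$$
The remaining parameters are
$$\gamma=\Gamma/T,\qquad\theta=0,\qquad c_j=c=\lceil\iota/\lambda\rceil,\qquad K=\lceil64cAH/\lambda^2\rceil.$$

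**Stopping and decision rules.** The cost observed after handovers is
$$U=\sum_{t\le T}\sum_{h\ge h_t}\ell_t(x^t_h).$$
The algorithm stops after the first game in which $U\le2\lambda HLT$. It outputs the mixture $\hat\pi$ of the policies $\pi^t$ of that game, with weights proportional to $w_t$.

**Theorem 3.2.** *Let $\sigma\in(0,1]$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. On every MDP, the following holds with probability at least $1-\delta$. If HandoverGame stops, its output is $\varepsilon$-optimal. If $\kappa<\infty$, it stops after*
$$\tau=\widetilde O\left(\frac{H^6\kappa}{\sigma\varepsilon^4}\right)$$
*episodes, where $\widetilde O$ hides polylogarithmic factors in $H,\kappa,1/\sigma,1/\varepsilon,1/\delta$.*

The proof is in Appendix B. The next result, proved in Appendix D, shows that the dependence on $\kappa/\sigma$ is optimal.

**Theorem 3.3.** *Let $H\ge3$, let $k,m\ge1$ be integers, and let $\pi^0$ be uniform. For every algorithm there is a finite MDP with $A=2$ and $\kappa\le k$ on which, with probability at least $1/2$, either $\tau>km/2$ or*
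$$\sup_\pi\mathcal H_\sigma(d^\pi)-\mathcal H_\sigma(d^{\hat\pi})\ge\frac{H-2}4\log\Big(1+\frac1{8m\sigma}\Big)-1.$$

For $\sigma\le10^{-5}$, take $m=\lfloor10^{-5}/\sigma\rfloor$. The right-hand side then exceeds $H/3$. So even accuracy $H/3$ requires $\Omega(\kappa/\sigma)$ episodes.

**Remark 3.4 (Unsmoothed entropy).** We have $\mathcal H_\sigma(d)\le\mathcal H_0(d)\le\mathcal H_\sigma(d)+\sigma|\mathrm{supp}\,d|$. Take $\sigma=\varepsilon/N$. The output then satisfies $\mathcal H_0(d^{\hat\pi})\ge\mathcal H_0(d^\pi)-2\varepsilon$ for every policy $\pi$ supported on at most $N$ triplets, however many triplets other policies can reach.

**Remark 3.5 (Separation from rewards).** Finding a near-optimal policy for one known reward requires $\Omega(S)$ episodes even when $\kappa=1$ (Appendix D). On the same class of MDPs, the bound of Theorem 3.2 does not involve $S$.

**Space and time complexity.** The discounting in $\mu_t$ can be applied lazily, so an episode takes $O(HA)$ table operations. The tables hold $O(1)$ numbers per visited triplet. A log of their changes represents $\hat\pi$.

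### 3.2 Proof Sketch

The sampler learns at a state only after $K$ handovers there, in the spirit of the known states of Kearns & Singh (2002). Hence it learns at no more than $AT/K$ triplets. On the other hand, no state receives more than $K$ handovers. The handed-over mass is therefore thinly spread, and the merging number keeps it so. The choice of $K$ balances these two effects.

For this balance to work, the cost of learning must grow at most linearly with the number of triplets involved, although the rewards are chosen adaptively. The model-based samplers of Tiapkin et al. (2023) and Al-Marjani et al. (2023) pay a second factor of the number of states for adaptive rewards. We avoid that factor by making the rewards nonincreasing, so that old targets remain optimistic.

Several ingredients are borrowed.

- The forecaster is the constant-step Frank–Wolfe scheme of Hazan et al. (2019).
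- Staged updates are due to Zhang et al. (2020), and the telescoping over steps to Jin et al. (2018).
- We prove optimism relative to an exponential-utility value (Howard & Matheson, 1972). These values compose exactly across steps, so no factor $H$ is lost.
- We let optimism fail at a few triplets and weight the failures by the comparator's visitation. Zamir et al. (2026) use a similar weighting to remove logarithms from regret bounds.

## 4 Rényi Entropy

We now drop the default policy and measure the diversity of the collected data.

**Count utilities.** A *count utility* is a concave nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ and $\phi(1)=1$ that is affine between consecutive integers. We specify it by its values at integers. Set
$$\Phi(n)=\sum_x\phi(n(x)),\qquad\Phi^\star(T)=\sup_\pi\Phi(Td^\pi).$$
By Jensen's inequality, $\Phi^\star(T)$ bounds the expected utility of every $T$-episode strategy, including adaptive strategies that know $\mathcal M$.

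The choice $\phi(n)=\min(n,1)$ counts the distinct triplets discovered. The choice $\phi(n)=n^\alpha$ corresponds to the Rényi entropy of the data,
$$\mathcal R_\alpha(n^T)=\frac1{1-\alpha}\log\sum_x\Big(\frac{n^T(x)}{HT}\Big)^\alpha.$$

**Sampling rule.** CountQ is MonoQ with $K=0$, $\theta=1$, $c_j=\lceil\log(4Hj^2)\rceil$ and
$$r_t(x)=\frac{\phi(n^{t-1}(x)+1)-\phi(n^{t-1}(x))}H.$$
It takes no budget, accuracy or confidence level as input. For $\alpha=1/2$, its reward has the familiar order $1/\sqrt n$.

**Theorem 4.1.** *Fix any MDP, any count utility, integers $T,T'\ge1$, and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, CountQ satisfies*
$$\Phi(n^T)\ge\frac{(1-\varepsilon)\,\Phi^\star(T')}{1+C\rho\log\big(\frac2{\varepsilon\delta}\big)\,T'/T},$$
*where one can take*
$$\rho=\begin{cases}H\sqrt{\log(eH)}&\text{if }\phi(n)\ge\sqrt n\text{ for all integers }n,\\ H^{2-2\alpha}\big(\log(eH)+1/\alpha\big)^2&\text{if }\phi(n)\ge n^\alpha\text{ for all integers }n,\ \ 0<\alpha<1/2,\\ H^2\log^2(eHT)&\text{for every }\phi.\end{cases}$$

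At equal budgets, the learner is thus within a factor $O(\rho)$ of the oracle. With $\widetilde O(\rho/\varepsilon)$ times the oracle's budget, it is within a factor $1-\varepsilon$. The proof is in Appendix C. A factor of order $H$ cannot be avoided.

**Theorem 4.2.** *Suppose $\phi(n)/n\to0$ and let $R<(H-1)/2$. For every large enough $T$ and every algorithm, there is a finite MDP with $A=2$ on which the oracle's expected utility exceeds $R\,\mathbb E\Phi(n^T)$.*

Let $\mathcal R^\star_\alpha(\mathcal M,T)$ be the supremum of $\mathbb E\mathcal R_\alpha(n^T)$ over strategies that know $\mathcal M$. The *price of not knowing the MDP* is
$$\mathfrak P_\alpha(H)=\inf_{\text{algorithms}}\ \sup_{\mathcal M,T}\ \big[\mathcal R^\star_\alpha(\mathcal M,T)-\mathbb E\mathcal R_\alpha(n^T)\big].$$
The supremum is over all budgets and all MDPs of horizon $H$, of any size.

**Corollary 4.3.** *For $H\ge2$ and $1/2\le\alpha<1$,*
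$$\frac{\log((H-1)/2)}{1-\alpha}\le\mathfrak P_\alpha(H)\le\frac{\log H+\frac12\log\log(eH)+C}{1-\alpha}.$$
*For $0<\alpha<1/2$, the same lower bound holds, and*
$$\mathfrak P_\alpha(H)\le2\log H+C\log\big(\log(eH)+1/\alpha\big).$$

The utility does not have to be chosen in advance.

**Corollary 4.4.** *For each $T$ there is an algorithm with the following property. On every MDP, with probability at least $1-\delta$, all count utilities simultaneously satisfy*
$$\Phi(n^T)\ge\frac{\Phi^\star(T)}{CH^2\log^3(eHT)\log\big(2\log(eT)/\delta\big)}.$$

**Remark 4.5 (Finding a sparse reward).** Suppose each triplet independently hides a reward with probability $q$. A strategy that discovers $D$ triplets finds a reward with probability $g(D)=1-(1-q)^D$.

The function $g$ is concave with $g(0)=0$. So an agent that knows the transitions succeeds within $T'$ episodes with probability at most $g(\Phi^\star(T'))$, where $\phi(n)=\min(n,1)$. By Theorem 4.1, CountQ attains a fraction $1-\varepsilon$ of this probability within $\widetilde O(H^2T'/\varepsilon)$ episodes.

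**Remark 4.6 (State entropy).** Pooling the counts over steps and actions, as Hazan et al. (2019) do, lowers $\mathcal R_\alpha$ by an amount between $0$ and $\log(HA)$. The upper bounds of Corollary 4.3 therefore hold for the Rényi entropy of visited states, with an extra term $\log(HA)$.

## 5 Conclusion

Maximum entropy exploration is possible in environments that are too large to be learned. For the Shannon entropy, the cost is governed by the resolution and by the merging of states. For Rényi entropies of order below one, the loss against an informed agent is bounded in terms of the horizon and the order. Two questions remain open.

**Optimal rate for smoothed MVEE.** Our bounds match in $\kappa/\sigma$. We do not claim that the exponents of $H$ and $\varepsilon$ are optimal.

**Orders below one half.** For $\alpha<1/2$, our bounds on $\mathfrak P_\alpha(H)$ differ by a factor of up to two in the leading term. For discovery, the optimal ratio lies between $\Omega(H)$ and $\widetilde O(H^2)$.

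# Appendix

## A Analysis of the Sampler-Player

Throughout this section, MonoQ runs for $T$ episodes. Each reward $r_t:\mathcal X\to[0,1/H]$ is determined by the first $t-1$ episodes, and $r_{t+1}\le r_t$. By (1), we always have $0\le Q_t\le1$.

### A.1 Optimism

**Lemma A.1.** *Fix a Markovian policy $\pi$ and $\lambda>0$, and let $\eta=\sum_{j\le T}e^{-\lambda c_j}$. There is a random vector $d^\circ$ with $0\le d^\circ\le d^\pi$ and $\mathbb Ed^\circ\ge(1-H\eta)d^\pi$ such that, for all $t\le T$,*
$$V_t(1,s_1)\ge\frac{\langle d^\circ,r_t\rangle}{1+\lambda}.$$

*Proof.* **A comparison value.** We define sets $\mathcal B_t\subseteq\mathcal X$ and functions $G_t$, both determined by the first $t-1$ episodes. Start with $\mathcal B_1=\emptyset$. Given $\mathcal B_t$, set $G_t(H+1,\cdot)=1$ and, for $x=(h,s,a)$,
$$G_t(x)=\begin{cases}1&x\in\mathcal B_t,\\e^{-\lambda r_t(x)}\sum_{s'}p_h(s'|s,a)G_t(h+1,s')&x\notin\mathcal B_t,\end{cases}$$
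$$G_t(h,s)=\sum_a\pi_h(a|s)G_t(h,s,a).$$
Then let
$$\mathcal B_{t+1}=\mathcal B_t\cup\{x:e^{-\lambda Q_{t+1}(x)}>G_t(x)\}.$$

The rewards decrease and the sets increase. Backward induction on $h$ therefore gives $G_t\le G_{t+1}\le1$. We claim that, for all $t$,
$$e^{-\lambda Q_t(x)}\le G_t(x),\qquad e^{-\lambda V_t(h,s)}\le G_t(h,s).\tag{4}$$
The second inequality follows from the first, because a minimum over actions is at most an average.

The first holds at $t=1$, since $G_1(h,s,a)\ge e^{-\lambda(H+1-h)/H}$. At time $t+1$ there are two cases. If $x\in\mathcal B_{t+1}$, the right-hand side equals $1$. Otherwise, $e^{-\lambda Q_{t+1}(x)}\le G_t(x)\le G_{t+1}(x)$. This proves (4).

**Each triplet is rarely excluded.** Fix $x=(h,s,a)$ and a batch index $j$. Suppose episode $u$ records a target $Y_u$ for $x$. Condition on the history just before its transition at step $h$. By (4),
$$\mathbb E[e^{-\lambda Y_u}\mid\text{history}]\le e^{-\lambda r_u(x)}\sum_{s'}p_h(s'|s,a)G_u(h+1,s')\le G_u(x).$$
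The same history determines whether $Y_u$ belongs to batch $j$. So the running product of $e^{-\lambda Y_u}/G_u(x)$ over that batch is a nonnegative supermartingale. Its value $M$ after episode $T$ satisfies $\mathbb EM\le1$.

By (4), $x$ can enter $\mathcal B_{t+1}$ only if $Q_{t+1}(x)<Q_t(x)$. In that case some batch $j$ ends in episode $t$, and $Q_{t+1}(x)=(\Sigma_j+c_j)/b_j$. Hence
$$e^{-\lambda(\Sigma_j+c_j)}>G_t(x)^{b_j}\ge\prod_{u\in\text{batch }j}G_u(x),$$
which means $M>e^{\lambda c_j}$. Markov's inequality and a sum over $j$ give $\mathbb P(x\in\mathcal B_T)\le\eta$.

**Conclusion.** Draw a trajectory of $\pi$ independently of the algorithm. Given $\mathcal B_T$, let $d^\circ(x)$ be the probability that it visits $x$ and that none of its triplets up to and including $x$ lies in $\mathcal B_T$. A fixed trajectory meets $\mathcal B_T$ with probability at most $H\eta$. Thus $\mathbb Ed^\circ\ge(1-H\eta)d^\pi$.

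Let $R\in[0,1]$ be the sum of $r_t$ along the trajectory before its first triplet in $\mathcal B_t$. Then $G_t(1,s_1)=\mathbb E_\pi e^{-\lambda R}$. Also $\mathbb E_\pi R\ge\langle d^\circ,r_t\rangle$, since $\mathcal B_t\subseteq\mathcal B_T$. By (4) and the concavity of $y\mapsto1-e^{-\lambda y}$,
$$\lambda V_t(1,s_1)\ge1-e^{-\lambda V_t(1,s_1)}\ge\mathbb E_\pi[1-e^{-\lambda R}]\ge(1-e^{-\lambda})\langle d^\circ,r_t\rangle.$$
Finally, $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. ∎

### A.2 Cost of Learning

Let $N(x)$ be the number of targets recorded for $x$. Let $J(n)$ be the index of the batch that contains the $n$-th target. Define $\psi(0)=0$ and
$$\psi(n)=\min\{n,\ 3J(n)c_{J(n)}\},\qquad\Psi=\sum_x\psi(N(x)).$$

**Lemma A.2.** *On every run,*
$$\sum_{t\le T}V_t(1,s_1)\le e^\theta\left[\sum_{t\le T}\Big(\sum_{h<h_t}r_t(x^t_h)+\frac{H+1-h_t}H\Big)+\Psi\right].$$

*Proof.* Fix $x$ and sum $Q_t(x)$ over the episodes that record a target for $x$. The first batch contributes at most $c_1$.

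Batch $j+1$, complete or not, contains at most $(1+\theta/H)b_j+c_{j+1}$ episodes. In each of them, $Q_t(x)\le\min\{1,(\Sigma_j+c_j)/b_j\}$. This batch therefore contributes at most
$$(1+\theta/H)(\Sigma_j+c_j)+c_{j+1}.$$
Targets are nonnegative, and the whole sum is also at most $N(x)$. Consequently,
$$\sum Q_t(x)\le(1+\theta/H)\sum Y+\psi(N(x)),$$
where the sum on the right runs over all targets of $x$.

Let $v_h=\sum_{t:h_t\ge h}V_t(h,s^t_h)$. If $h_t>h$, the action is greedy, so $V_t(h,s^t_h)=Q_t(x^t_h)$. If $h_t=h$, the value is at most $(H+1-h)/H$. Summing over the triplets of step $h$ gives
$$v_h\le\sum_{t:h_t=h}\frac{H+1-h}H+\Big(1+\frac\theta H\Big)\Big[\sum_{t:h_t>h}r_t(x^t_h)+v_{h+1}\Big]+\sum_{s,a}\psi(N(h,s,a)).$$
We unroll this recursion, using $v_{H+1}=0$ and $(1+\theta/H)^H\le e^\theta$. ∎

**Lemma A.3.** *If $c_j=c$ for all $j$, then $\psi(n)\le8\sqrt{cn}$. For the parameters of CountQ,*
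$$\psi(n)\le C\min\big\{\sqrt{n\log(eH)},\ H\log^2(eHn)\big\}.$$

*Proof.* Write $J=J(n)$. Since $b_j\ge jc_1$, we have $n\ge c_1J(J-1)/2$, so $J\le1+\sqrt{2n/c_1}$. If $n\le c_1$, then $\psi(n)\le n\le\sqrt{c_1n}$. Otherwise, $3Jc_1\le8\sqrt{c_1n}$. In both cases,
$$\psi(n)\le8(c_J/c_1)\sqrt{c_1n}.\tag{5}$$
This proves the first claim.

For CountQ, $b_{j+1}\ge(1+1/H)b_j\ge2^{1/H}b_j$, so $J\le2+H\log_2n$. Also $c_J\le C\log(eHn)$, because $J\le n$. Hence $\psi(n)\le CH\log^2(eHn)$.

For $n>H^4$, this bound is at most $C\sqrt n$. For $n\le H^4$, we have $c_J\le Cc_1$, and (5) gives $\psi(n)\le C\sqrt{n\log(eH)}$. ∎

## B Proofs for Visitation Entropy

We prove Theorem 3.2. Let $F(\mu)=\sum_xf(\mu(x))$, so that $\mathcal H_\sigma(d^\pi)=H\log(1/\sigma)-F(d^\pi)$. With $z=u/\sigma$,
$$f'(u)=\log(1+z)+\frac z{1+z}.$$
Thus $f'$ is concave and increasing, with $f'(0)=0$ and $f''\le2/\sigma$. On $[0,1]$, it satisfies $f'(u)\le\min\{L,2u/\sigma\}$.

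The rewards (2) are admissible. Indeed $0\le\ell_t\le L$, and by concavity of $f'$,
$$\ell_{t+1}\ge w_{t+1}f'\big((1-\gamma)\mu_{t-1}\big)\ge w_{t+1}(1-\gamma)f'(\mu_{t-1})=\ell_t.$$

Fix an $\varepsilon/4$-optimal Markovian policy $\pi$, and consider game $k$. The choice of parameters gives
$$HL\Gamma\lambda=\frac\varepsilon{16},\qquad\frac{\gamma\iota}\sigma\le\frac{\Gamma\lambda^4}{260},\qquad e^{-\iota}\le\frac{\delta_k}6.\tag{6}$$
We also have $L,\Gamma,\iota\ge1$ and $\lambda,\gamma<1$.

### B.1 Regret of the Sampler-Player

Apply Lemma A.1, and let $Z=\frac1H\sum_x(d^\pi(x)-d^\circ(x))$. Then $\mathbb EZ\le HTe^{-\iota}=\lambda\delta_k/6$. So $Z\le\lambda$ with probability at least $1-\delta_k/6$. On this event,
$$V_t(1,s_1)\ge\langle d^\circ,r_t\rangle-\lambda\ge1-\frac{\langle d^\pi,\ell_t\rangle}{HL}-2\lambda.$$

Each episode has at most one handover. Moreover, $N(h,s,a)>0$ requires $K$ handovers at $(h,s)$. So at most $AT/K$ triplets have $N(x)>0$. By Lemma A.3 and the Cauchy–Schwarz inequality,
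$$\Psi\le8\sqrt{c\cdot(AT/K)\cdot HT}\le\lambda T.$$
Lemma A.2 with $\theta=0$ now gives
$$\sum_tV_t(1,s_1)\le T-\frac{\sum_t\langle\tilde d^t,\ell_t\rangle-U}{HL}+\lambda T.$$
Combining the two bounds on the values,
$$\sum_t\langle\tilde d^t-d^\pi,\ell_t\rangle\le3\lambda HLT+U.\tag{7}$$

### B.2 Progress of the Forecaster-Player

We have $\|\tilde d^t-\mu_{t-1}\|_2^2\le2H$. Smoothness of $f$ gives
$$F(\mu_t)\le F(\mu_{t-1})+\gamma\langle\tilde d^t-\mu_{t-1},f'(\mu_{t-1})\rangle+2H\gamma^2/\sigma.$$
Convexity gives $\langle d^\pi-\mu_{t-1},f'(\mu_{t-1})\rangle\le F(d^\pi)-F(\mu_{t-1})$. Hence $\Delta_t=F(\mu_t)-F(d^\pi)$ satisfies
$$\Delta_t\le(1-\gamma)\Delta_{t-1}+\gamma\langle\tilde d^t-d^\pi,f'(\mu_{t-1})\rangle+2H\gamma^2/\sigma.$$
Since $\Delta_0\le0$, unrolling and using (6) and (7) yields
$$F(\mu_T)-F(d^\pi)\le\gamma\sum_t\langle\tilde d^t-d^\pi,\ell_t\rangle+\frac{2H\gamma}\sigma\le\frac{3\varepsilon}{16}+\gamma U+\frac\varepsilon{16}.\tag{8}$$

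### B.3 Bias Terms

Let $\bar\mu=\sum_t\gamma w_td^{\pi^t}$. Then $\bar\mu=(1-\omega)d^{\hat\pi}$, where $\omega=(1-\gamma)^T\le e^{-\Gamma}$. Since $f'\le L$,
$$F(d^{\hat\pi})\le F(\bar\mu)+HL\omega\le F(\bar\mu)+\varepsilon/8.\tag{9}$$

We use the following inequality (Pinelis, 1994, Theorem 3.5). If a Hilbert-space martingale starts at zero and its increments have norms at most $a_t$, then
$$\mathbb P(\|M_T\|\ge u)\le2\exp\Big(-\frac{u^2}{2\sum_ta_t^2}\Big).$$
The difference $\mu_T-\bar\mu=\sum_t\gamma w_t(\tilde d^t-d^{\pi^t})$ is such a martingale, with $\sum_ta_t^2\le2H\gamma$. So $\|\mu_T-\bar\mu\|_2\le\sqrt{4H\gamma\iota}$ with probability at least $1-\delta_k/3$.

Moreover, $\|f'(\bar\mu)\|_2^2\le L\sum_x2\bar\mu(x)/\sigma\le2HL/\sigma$. Convexity, the Cauchy–Schwarz inequality and (6) give
$$F(\bar\mu)-F(\mu_T)\le\langle\bar\mu-\mu_T,f'(\bar\mu)\rangle\le H\sqrt{8L\gamma\iota/\sigma}\le\varepsilon/16.\tag{10}$$

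### B.4 Cost of the Handovers

Let $U_t\in[0,HL]$ be the contribution of episode $t$ to $U$. Its conditional mean at the moment of the handover is
$$\bar U_t=\sum_xP^0(x\mid h_t,s^t_{h_t})\,\ell_t(x).$$
If there is no handover, set $\bar U_t=0$.

We have $\ell_t\le\ell_T\le2\mu_{T-1}/\sigma$, and each pair $(h,s)$ receives at most $K$ handovers. On every run, therefore,
$$\sum_t\bar U_t\le K\sum_x\ell_T(x)\sum_h\sum_{s\in\mathcal S_h}P^0(x\mid h,s)\le K\cdot\frac{2H}\sigma\cdot\frac{H\kappa}A.$$
Since $K\le130\iota AH/\lambda^3$, condition (3) bounds this by $\lambda HT$ whenever $2^k\ge\kappa$.

By the Azuma–Hoeffding inequality, $U\le\sum_t\bar U_t+\lambda HLT$, except with probability $e^{-2\lambda^2T}\le\delta_k/6$. Outside this event, game $k$ passes the stopping test if $2^k\ge\kappa$.

### B.5 Proof of Theorem 3.2

The exceptional events of game $k$ have total probability at most $\delta_k$, and $\sum_k\delta_k=\delta$. Suppose that none of them occurs.

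In a game that passes the test, $\gamma U\le2HL\Gamma\lambda=\varepsilon/8$. Adding (8), (9) and (10) gives $F(d^{\hat\pi})-F(d^\pi)\le9\varepsilon/16$. Since $\pi$ is $\varepsilon/4$-optimal, $\hat\pi$ is $\varepsilon$-optimal.

The algorithm stops no later than game $\lceil\log_2\kappa\rceil$. Summing the lengths (3) gives
$$\tau=\widetilde O\Big(\frac{H^2\kappa}{\sigma\lambda^4}\Big)=\widetilde O\Big(\frac{H^6\kappa}{\sigma\varepsilon^4}\Big).\qquad∎$$

## C Proofs for Rényi Entropy

### C.1 Proof of Theorem 4.1

Let $\rho_0=H\max_{1\le n\le T}\psi(n)/\phi(n)$. Since $\psi(1)=\phi(1)=1$, we have $\rho_0\ge H$.

By Lemma A.3, $\rho_0\le C\rho$ in each case of the theorem. The first and third cases are immediate. In the second, use the square-root bound for $n\le H^2$. For $n=H^2u$ with $u\ge1$, use
$$\frac{\psi(n)}{n^\alpha}\le CH^{1-2\alpha}\,\frac{\log^2(eH^3u)}{u^\alpha}\le CH^{1-2\alpha}\big(\log(eH)+1/\alpha\big)^2.$$

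**The visits pay for the learning.** There are no handovers, so $N=n^T$ and $\Psi\le\rho_0\Phi(n^T)/H$. The collected rewards telescope to $\Phi(n^T)/H$. Lemma A.2 gives
$$\sum_{t\le T}V_t(1,s_1)\le\frac{2e\rho_0}H\,\Phi(n^T).\tag{11}$$

**Comparison with the oracle.** Choose a Markovian $\pi$ with $\Phi(T'd^\pi)\ge(1-\varepsilon/2)\Phi^\star(T')$. Apply Lemma A.1 with $\lambda=\log_4(8/(\varepsilon\delta))\ge1$. Then
$$H\eta\le H\sum_j(4Hj^2)^{-\lambda}\le2\cdot4^{-\lambda}=\varepsilon\delta/4.$$
Since $r_t\ge r_{T+1}$, Lemma A.1 and (11) give
$$H\langle d^\circ,r_{T+1}\rangle\le2e(1+\lambda)\rho_0\,\Phi(n^T)/T.$$

We now use the marginal-gain argument for greedy submodular maximization (Fisher et al., 1978). For an integer $n$ and $u\ge0$, monotonicity and concavity give $\phi(u)\le\phi(n)+(\phi(n+1)-\phi(n))u$. Taking $u=T'd^\circ(x)$ and $n=n^T(x)$, and summing over $x$,
$$\Phi(T'd^\circ)\le\Phi(n^T)\big(1+2e(1+\lambda)\rho_0T'/T\big).\tag{12}$$

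Concavity also gives $\phi(au)\ge a\phi(u)$ for $a\in[0,1]$. Hence
$$\Phi(T'd^\circ)\ge\sum_{x:d^\pi(x)>0}\frac{d^\circ(x)}{d^\pi(x)}\,\phi(T'd^\pi(x))=(1-Z)\,\Phi(T'd^\pi),$$
where the equality defines $Z\in[0,1]$. By Lemma A.1, $\mathbb EZ\le H\eta\le\varepsilon\delta/4$. So $Z\le\varepsilon/4$ with probability at least $1-\delta$.

On that event, $\Phi(T'd^\circ)\ge(1-\varepsilon)\Phi^\star(T')$. The theorem follows from (12), since $1+\lambda\le C\log(2/(\varepsilon\delta))$. ∎

### C.2 Upper Bounds in Corollary 4.3

Take $\phi(n)=n^\alpha$, $T'=T$ and $\varepsilon=1/2$. CountQ does not depend on $\delta$, so Theorem 4.1 gives, for every $\delta\in(0,1)$,
$$\mathbb P\Big(\frac{\Phi^\star(T)}{\Phi(n^T)}>C\rho\log\frac4\delta\Big)\le\delta.$$
Integrating this tail yields $\mathbb E[\Phi^\star(T)/\Phi(n^T)]\le C\rho$. We apply Jensen's inequality, first to the oracle and then to the learner:
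$$\mathcal R^\star_\alpha(\mathcal M,T)-\mathbb E\mathcal R_\alpha(n^T)\le\frac1{1-\alpha}\,\mathbb E\log\frac{\Phi^\star(T)}{\Phi(n^T)}\le\frac{\log(C\rho)}{1-\alpha}.$$
Substituting the first two values of $\rho$ gives the claims. ∎

### C.3 Proof of Corollary 4.4

Write $\Phi_k$ for the utility associated with $\min(\cdot,k)$. Let $I=1+\lfloor\log_2T\rfloor$. For each $i\in\{0,\dots,I-1\}$, run a fresh copy of CountQ for $\Phi_{2^i}$ during $\lfloor T/I\rfloor\ge T/(2I)$ episodes. Play any remaining episodes arbitrarily.

The pooled counts dominate those of each copy. By Theorem 4.1 and a union bound, with probability at least $1-\delta$, all $i$ satisfy
$$\Phi_{2^i}(n^T)\ge\Phi^\star_{2^i}(T)/R,\qquad R=CIH^2\log^2(eHT)\log(4I/\delta).$$
If $2^i\le k<2^{i+1}$, then $\Phi_{2^i}\le\Phi_k\le2\Phi_{2^i}$. So $\Phi_k(n^T)\ge\Phi_k^\star(T)/(2R)$ for all $k\le T$.

On $[0,T]$, every count utility can be written as $\sum_{k\le T}a_k\min(\cdot,k)$ with $a_k\ge0$. Therefore
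$$\Phi(n^T)\ge\frac1{2R}\sum_ka_k\Phi^\star_k(T)\ge\frac{\Phi^\star(T)}{2R}.\qquad∎$$

## D Lower Bounds

### D.1 Proof of Theorem 3.3

**Construction.** At step 1, both actions lead to a uniformly random state among $km$ states. These states form $m$ groups of size $k$.

Each such state $s$ has a secret action $\xi(s)$, drawn independently and uniformly. At step 2, the secret action leads to a uniform element of a set of $B$ states private to $s$. The other action leads to a *sink* shared by the group of $s$. From step 3 on, the state does not change.

Under the uniform policy, the sum in Definition 3.1 is $k/4$ when $h=2$ and $x$ is a sink triplet. It is at most $1/2$ in all other cases. Hence $\kappa\le k$.

**The gap.** Let $\pi$ play the secret action at step 2 and act uniformly elsewhere. Let $\beta$ be the probability that $\hat\pi$ enters a sink. We compare the contributions of each step to the function $F$ of Appendix B.

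- At step 1, $\pi$ has the smallest possible contribution.
- At step 2, $\pi$ contributes $\log(1+1/(km\sigma))$. By convexity, every policy contributes at least $\log(1+1/(2km\sigma))$. The difference is at most $\log2$.
- At steps $3,\dots,H$, the total contribution of $\pi$ is at most $1-\log2$ if $B$ is large enough. At each of these steps, $\hat\pi$ puts mass $\beta$ on $2m$ triplets. By convexity, it contributes at least $\beta\log(1+\beta/(2m\sigma))$ per step.

The inequality of the theorem therefore holds whenever $\beta\ge1/4$.

**The learner enters the sinks.** Condition on the algorithm's randomness and on a history that stops at $\tau\le km/2$. At least half of the step-2 states are unvisited, and their secret actions are still independent and uniform.

Flipping all these secret actions turns every correct choice at these states into a wrong one, and conversely. The two resulting values of $\beta$ therefore sum to at least $1/2$. So $\beta\ge1/4$ with conditional probability at least $1/2$. Averaging over $\xi$ gives a fixed MDP with the stated property. ∎

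For Remark 3.5, take $k=B=1$, so that $S=3m+1$ and $\kappa=1$. Put reward $1$ on the private states at step 3. The suboptimality of $\hat\pi$ is then $\beta$. By the same argument, accuracy below $1/4$ requires $\Omega(m)$ episodes.

### D.2 Proof of Theorem 4.2 and of the Lower Bound in Corollary 4.3

**Construction.** Each step $h\ge2$ has $M$ *live* states and one absorbing sink. At step 1, both actions lead to a uniform live state. Each live state at each step has an independent uniform secret action. That action leads to a uniform live state of the next step, and the other action leads to the sink.

For each episode and step, draw in advance the live state that would be reached. Let $\mathcal E$ be the event that, at every step, these $T$ draws are distinct. It is independent of the secret actions, and $\mathbb P(\mathcal E^c)\le HT^2/M$.

**The oracle.** It always plays the secret action. Its utility is at least $(H-1)T$ on $\mathcal E$, and at least $1$ always.

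**The learner.** On $\mathcal E$, every live state that it meets is new, so it guesses the secret action with probability $1/2$. It therefore makes at most two live visits per episode in expectation. Each live visit adds at most $1$ to the utility, and at most $2H$ other triplets can be visited. Averaging over the secret actions,
$$\mathbb E\Phi(n^T)\le2T+\frac{H^2T^3}M+2H\phi(T).$$
Some fixed choice of secret actions satisfies the same bound.

Let $M\to\infty$ and then $T\to\infty$. The resulting lower bound on the ratio of expected utilities tends to $(H-1)/2$. This proves Theorem 4.2.

For Corollary 4.3, take $\phi(n)=n^\alpha$. The oracle has $\mathbb E\log\Phi\ge(1-HT^2/M)\log((H-1)T)$. The learner has $\mathbb E\log\Phi\le\log\mathbb E\Phi$. The same limits give
$$\mathfrak P_\alpha(H)\ge\frac{\log((H-1)/2)}{1-\alpha}.\qquad∎$$
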